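\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\dd}{\,\mathsf{d}}

\begin{document}
\title{The Exact Minimax Tradeoff between Approximation and Estimation\\ in Neural Estimation of $\mathsf{f}$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

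\begin{abstract}
A neural estimator of an $\mathsf f$-divergence maximizes an empirical variational objective over networks with $k$ neurons. Its approximation error falls with $k$, while its estimation error grows. We ask whether this tradeoff belongs to the problem or only to the estimator. On classical smoothness classes, bias correction beats the analogous tradeoff by a power of the sample size. We prove that for networks no estimator beats it. Suppose that, for each $k$, the optimal potential is within $\delta_k$ in $L^2$ of a $k$-neuron network with polynomially bounded parameters. Under mild conditions on the range of the parameters, the minimax absolute error from $n$ samples in dimension $d\ge3$ has exact order
$n^{-1/2}+\min_k\{\delta_k^2+kd\log n/n\}$
for the Kullback--Leibler and chi-squared divergences and the squared Hellinger distance. For total variation it is the square root of the minimum. The constants do not depend on $n$, $d$ or $(\delta_k)$. A penalized neural estimator attains these rates without knowing $(\delta_k)$, and the converse holds even when one distribution is known. In particular, if $\delta_k=k^{-\alpha}$, the parametric rate is attainable if and only if $\alpha>1/2$, whereas the classical threshold is $1/4$. The converse requires the input weights to be allowed to reach $k^\theta$ for some $\theta>2/d$, and we show that the exponent $2/d$ is sharp.
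\end{abstract}

\section{Introduction}
Many statistical distances (SDs) between probability distributions $P$ and $Q$ can be written as
\begin{equation}\label{eq:var}
\sup_f\ \EE_P[f]-\EE_Q[\gamma\circ f]
\end{equation}
for a convex measurement function $\gamma$. This representation underlies adversarial generative models \citep{nowozin} and a widely used approach to estimating divergences and mutual information \citep{nguyen,belghazi}. We call the maximizer in \eqref{eq:var} the \emph{optimal potential}.

A main lesson of classical nonparametric theory is that a divergence is easier to estimate than the densities that define it. Suppose the densities have smoothness $s$ on $[0,1]^d$, so that linear spaces of dimension $k$ approximate them within $k^{-\alpha}$, where $\alpha=s/d$. First-order estimators balance a squared approximation error $k^{-2\alpha}$ against $k/n$. They reach the parametric rate $n^{-1/2}$ when $\alpha>1/2$; see \citet{nguyen} and \citet{holzmann} for such results with smoothness imposed on the likelihood ratio. Second-order bias correction replaces $k/n$ by $\sqrt k/n$ and lowers the threshold to $\alpha=1/4$ \citep{bickel,birge,laurent,krishnamurthy}. In this setting, then, the first-order tradeoff is not a fundamental limit.

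\subsection{Neural Estimation and Its Tradeoff}
A neural estimator (NE) restricts $f$ in \eqref{eq:var} to neural networks (NNs) with $k$ neurons and uses averages over $n$ samples in place of the expectations. \citet{szg} gave the first non-asymptotic bounds that account for both approximation and estimation. For an optimal potential in a known ball of the class of \citet{barron93}, their bound for the Kullback--Leibler (KL) divergence is $O(k^{-1/2}+\sqrt{k/n})$. They suggested that the tradeoff between the two errors is fundamental, and they left total variation (TV) for future work.

\citet{sg} removed $k$ from the estimation error by using the $\ell^1$ bound on the output weights that is available in the Barron class. This gives the parametric rate on that class. Their bound for TV, proved under other assumptions, suffers from the curse of dimensionality. \citet{foss} analyze a random-feature estimator together with its training algorithm. The converse results that we know of \citep{ji,sg} are of order $n^{-1/2}$ and contain no term that grows with the width.

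The basic question has therefore remained open. If we know how well NNs of each size approximate the optimal potential, must \emph{every} estimator pay for the size of the approximating network as the NE does? Or can NEs be improved by bias correction, as their classical counterparts can?

\subsection{Contributions}
Let $\delta_k$ bound the $L^2$ error of approximating the optimal potential with $k$ neurons, and put
\begin{equation}\label{eq:rho}
\tau:=\frac{d\log n}{n},\qquad \rho:=\min_{1\le k\le n}\big\{\delta_k^2+k\tau\big\}.
\end{equation}
Our main result, Theorem \ref{thm:main}, states that the minimax absolute error is of exact order
\[
n^{-1/2}+\rho\quad\text{for KL, $\chi^2$ and squared Hellinger},\qquad\qquad \sqrt\rho\quad\text{for TV}.
\]
No regularity of the sequence $(\delta_k)$ is assumed, the constants are dimension-free, and $n$ need only be polynomially large in $d$. The upper bounds hold for arbitrary $Q$ and are attained by one penalized NE. The lower bounds hold separately for every $Q$ with a bounded density, even if $Q$ is known. Theorem \ref{thm:phase} determines how large the input weights must be for the tradeoff to become unavoidable. For the weight bound $\sqrt k\log k$ of \citet{szg}, the critical dimension is four.

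The upper bounds use the complexity regularization of \citet{barron94}, and we claim no new technique there. The new ingredient is Theorem \ref{thm:hide}. It constructs a random $k$-neuron potential whose divergence is of order $kd\log k/n$, but whose presence cannot be detected from $n$ samples. The potential is a sum of independent thin ridges. The position of a ridge carries about $d\log k$ nats, so a ridge of energy $d\log k/n$ can be hidden. We show that, whatever the earlier ridges are, adding one changes the law of the sample by $o(1/k)$ in TV. A Doob martingale lets us add order $k$ of them, although they overlap heavily and the likelihood ratio is a nonlinear function of their sum.

The closest earlier results concern sparse Gaussian models. There, detection and quadratic functional estimation are as hard as recovery when the sparsity is well below the square root of the number of coordinates \citep{baraud,cailow,collier}. \citet{bradic} find a threshold $1/2$ for parametric estimation in approximately sparse regression. \citet{bkw} prove that first-order estimators are optimal when nothing is known beyond the accuracy of a pilot estimate; their alternatives are arbitrarily rough, whereas ours must be small networks. Our proof borrows the near-orthogonality of oscillating ridges from \citet{candes}, hiding a direction through vanishing moments from \citet{dks}, the $\chi^2$ method for mixtures from \citet{ingster}, and the hybrid argument from \citet{gm}.

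\subsection{Notation}
Throughout, $\X=[0,1]^d$ with $d\ge3$, and logarithms are natural. The norm of $L^p(Q)$ is $\|\cdot\|_{p,Q}$, and $\|\cdot\|_\infty$ is the supremum norm on $\X$. The $\epsilon$-covering number of a class $\cN$ in $\|\cdot\|_\infty$ is $N(\cN,\epsilon)$. We set $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The data are independent samples $X^n\sim P^{\otimes n}$ and $Y^n\sim Q^{\otimes n}$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the quantities $\gamma,\cJ,\theta,B,K$ introduced below, and the same applies to $\lesssim$ and $\asymp$.

\section{Background and Preliminaries}

\paragraph{Divergences} Fix a compact interval $\cJ$ with $0$ in its interior. Let $\gamma$ be three times continuously differentiable on $\cJ$, with $\gamma(0)=0$, $\gamma'(0)=1$, and $\gamma',\gamma''>0$. We say that $(P,Q)$ has potential $f:\X\to\cJ$ if $\mathsf dP/\mathsf dQ=\gamma'\circ f$. Such an $f$ attains the supremum in \eqref{eq:var}, whose value is
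\[
\sD(P,Q):=\EE_P[f]-\EE_Q[\gamma\circ f].
\]
The choices $\gamma(t)=e^t-1$, $t+t^2/4$ and $t/(1-t)$ give the KL divergence, the $\chi^2$ divergence and the squared Hellinger distance. In each case, having a potential with values in some such $\cJ$ means that the likelihood ratio is bounded away from zero and infinity.

\paragraph{Network classes} Let $\phi(t)=1/(1+e^{-t})$. Following \citet{szg}, write $\cG_k(a_1,a_2,a_3)$ for the functions
\[
g(x)=\sum_{i=1}^k\beta_i\phi(w_i\cdot x+b_i)+b_0\qquad\text{with}\quad |w_{i,j}|,|b_i|\le a_1,\quad|\beta_i|\le a_2,\quad|b_0|\le a_3 .
\]
Our results use only two properties of an architecture.

\begin{definition}[Admissible architecture]
Let $\theta\in(0,1)$ and $B\ge1$. A sequence $(\cN_k)_{k\ge1}$ of compact sets of continuous functions on $\X$ is $(\theta,B)$-admissible if
\begin{enumerate}[label=(\Alph*)]
\item $\cG_k(k^\theta,1,1)\subseteq\cN_k$ for all $k$;
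\item $\log N(\cN_k,1/n)\le Bkd\log n$ whenever $n\ge\max\{k,d\}$.
\end{enumerate}
\end{definition}
Rounding the parameters to a grid verifies (B) for shallow NNs whose parameters are bounded by a fixed polynomial in $k$. It also verifies (B) for NNs of any bounded depth with $O(kd)$ nonzero parameters of that size.

\paragraph{Approximated function class} The model records approximability and nothing else, in the spirit of the NN approximation spaces of \citet{gribonval}.

\begin{definition}[Approximation class]
For a sequence $\bd=(\delta_k)_{k\ge1}$ in $[0,\infty]$ and $p\in\{2,\infty\}$, let $\cM_p(\bd)$ consist of the pairs $(P,Q)$ with a potential $f$ such that
\[
\inf_{g\in\cN_k}\|f-g\|_{p,Q}\le\delta_k\qquad\text{for all }k .
\]
Let $\cM_p^Q(\bd)$ be the subset in which the second distribution is a given $Q$.
\end{definition}

\paragraph{Minimax risk} For a functional $\mathsf F$ and a model $\cM$, define
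\[
\mathsf R_n(\mathsf F,\cM):=\inf_{\hat{\mathsf F}}\sup_{(P,Q)\in\cM}\EE\big|\hat{\mathsf F}(X^n,Y^n)-\mathsf F(P,Q)\big| .
\]
We use Le Cam's method in the following form. Let $(P_0,Q)\in\cM$, and let $P$ be random with $(P,Q)\in\cM$. Then
\begin{equation}\label{eq:lecam}
\mathsf F(P,Q)\ge\mathsf F(P_0,Q)+t\ \text{ a.s.}\quad\text{and}\quad\TV\big(\EE[P^{\otimes n}],P_0^{\otimes n}\big)\le\tfrac12\qquad\Longrightarrow\qquad\mathsf R_n(\mathsf F,\cM)\ge t/4 .
\end{equation}

\paragraph{Poisson processes} Let $\Poi(\nu)$ be the law of the Poisson point process with finite intensity $\nu$. Let $M:\X\to[1/2,2]$, and let $u,u'$ be independent copies of a bounded random function with $M+u\ge0$. The exponential formula for Poisson processes gives
\begin{equation}\label{eq:poi}
1+\chi^2\big(\EE\,\Poi(n(M+u)Q)\,\big\|\,\Poi(nMQ)\big)=\EE\exp\Big(n\int\frac{uu'}{M}\dd Q\Big).
\end{equation}
For deterministic $u$, Pinsker's inequality bounds the TV distance between these two laws by $\sqrt n\|u\|_\infty$.

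\section{The Minimax Tradeoff}
We first bound the error of the NE and then state the construction behind the converse. Together they determine the minimax risk. The proofs are in the appendix.

\subsection{Neural Estimation}
Write $\bar g$ for $g$ clipped to $\cJ$. The empirical objective, the NE and its penalized version are
\begin{equation}\label{eq:ne}
L_n(g):=\frac1n\sum_{i=1}^n\big[\bar g(X_i)-\gamma(\bar g(Y_i))\big],\qquad
\hat\sD_k:=\max_{g\in\cN_k}L_n(g),\qquad
\hat\sD:=\max_{k\le n}\big\{\hat\sD_k-\lambda k\tau\big\}.
\end{equation}
For TV, let $\hat g$ be a maximizing network in the penalized problem, with the average taken over the first half of the data. Define $\widehat{\TV}$ as the frequency of $\{\hat g>0\}$ among the remaining $X_i$ minus its frequency among the remaining $Y_i$.

\begin{theorem}[Achievability]\label{thm:upper}
Assume (B) and $n\ge d$, and let $\lambda$ be a sufficiently large constant. For every $\bd$, every $(P,Q)\in\cM_2(\bd)$ with potential $f$, and every $k\le n$,
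\begin{equation}\label{eq:lin}
\EE\big|\hat\sD_k-L_n(f)\big|\lesssim\delta_k^2+k\tau,\qquad \EE\big|\hat\sD-L_n(f)\big|\lesssim\rho .
\end{equation}
Moreover, $\EE|\hat\sD-\sD(P,Q)|\lesssim n^{-1/2}+\rho$ and $\EE|\widehat{\TV}-\TV(P,Q)|\lesssim\sqrt\rho$.
\end{theorem}

\subsection{Networks That Cannot Be Detected}

\begin{theorem}[Hidden networks]\label{thm:hide}
Let $\theta\in(0,1)$ and $K\ge1$. There are constants $c_0,C_0>0$ with the following property. Suppose that $d>2/\theta$, $k\ge d^{C_0}$, $n\ge1$, and
\begin{equation}\label{eq:v}
0<v\le c_0\min\Big\{\frac{kd\log k}{n},\ \frac1{(d\log k)^2}\Big\}.
\end{equation}
Let $Q$ have a Lebesgue density bounded by $K$. Then there is a random distribution $P$ such that, almost surely, $(P,Q)$ has a potential $f\in\cG_k(k^\theta,1,1)$ with
\begin{equation}\label{eq:size}
c\sqrt v\le\|f\|_{1,Q}\le\|f\|_{2,Q}\le C\sqrt v,\qquad\|f\|_\infty\le C\sqrt{vd\log k},
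\end{equation}
and such that
\begin{equation}\label{eq:hidden}
\TV\big(\EE[P^{\otimes n}],Q^{\otimes n}\big)\le k^{-c}+C\sqrt v\,d\log k\le\tfrac12 .
\end{equation}
\end{theorem}

\begin{remark}[Detection costs as much as learning]
By \eqref{eq:size}, $\TV(P,Q)\asymp\sqrt v$. Hence, for $\epsilon\le c/(d\log k)$, testing $P=Q$ against $k$-neuron alternatives at TV distance $\epsilon$ requires order $kd\log k/\epsilon^2$ samples. This is linear in the number of parameters. For alternatives in a linear space and known $Q$, a chi-squared test needs only the square root of that number.
\end{remark}

\begin{remark}[Other activations]
The proof also applies to the ramp $\phi(t)=t_+-(t-1)_+$, and hence to ReLU networks.
\end{remark}

\subsection{Minimax Risk of $\mathsf f$-Divergence Estimation}

\begin{theorem}[Exact tradeoff]\label{thm:main}
Let $(\cN_k)$ be $(\theta,B)$-admissible with $d>2/\theta$, and let $Q$ have a Lebesgue density bounded by $K$. There is a constant $C_1$ such that the following holds for all $n\ge d^{C_1}$ and all $\bd$ with $\rho\le(d\log n)^{-2}$.
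\begin{enumerate}[label=(\roman*)]
\item For the divergence $\sD$,
\begin{equation}\label{eq:main}
\mathsf R_n\big(\sD,\cM_2^Q(\bd)\big)\asymp\mathsf R_n\big(\sD,\cM_2(\bd)\big)\asymp\frac1{\sqrt n}+\min_{k\le n}\Big\{\delta_k^2+\frac{kd\log n}{n}\Big\}.
\end{equation}
\item Suppose also that $\rho\ge n^{\xi-1}$ for a fixed $\xi>0$, on which $C_1$ and the other constants may then depend. Then
\[
\mathsf R_n\big(\TV,\cM_2^Q(\bd)\big)\asymp\mathsf R_n\big(\TV,\cM_2(\bd)\big)\asymp\min_{k\le n}\Big\{\delta_k+\sqrt{\frac{kd\log n}{n}}\Big\}.
\]
\item For the sup-norm models $\cM_\infty^Q(\bd)$ and $\cM_\infty(\bd)$, the same upper bounds hold, and the lower bounds hold with $\rho/(d\log n)$ in place of $\rho$.
\end{enumerate}
The upper bounds are attained by $\hat\sD$ and $\widehat\TV$, which depend on neither $\bd$ nor $Q$.
\end{theorem}

Input weights of size $k^{3/4}$ cover every $d\ge3$, and weights of size $\sqrt k$ cover every $d\ge5$. Taking $\delta_j=\infty$ for $j<k$ and $\delta_j=0$ for $j\ge k$ gives the risk $n^{-1/2}+kd\log n/n$ for potentials that are exactly $k$-neuron networks. Polynomial approximation rates give the following.

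\begin{cor}[Parametric threshold]\label{cor:poly}
Let $(\cN_k)$, $d$ and $Q$ be as in Theorem \ref{thm:main}, and let $\delta_k=k^{-\alpha}$ with $\alpha>0$. With constants that also depend on $\alpha$, for $n\ge d^{C}$ and $\cM$ equal to $\cM_2(\bd)$ or $\cM_2^Q(\bd)$,
\[
\mathsf R_n(\sD,\cM)\asymp\frac1{\sqrt n}+\Big(\frac{d\log n}{n}\Big)^{\frac{2\alpha}{2\alpha+1}},\qquad
\mathsf R_n(\TV,\cM)\asymp\Big(\frac{d\log n}{n}\Big)^{\frac{\alpha}{2\alpha+1}} .
\]
For fixed $d$, the divergence can be estimated at the parametric rate if and only if $\alpha>1/2$. In that case, for each pair in $\cM$, the error $\sqrt n(\hat\sD-\sD(P,Q))$ is asymptotically centered normal with variance $\mathrm{Var}_P(f)+\mathrm{Var}_Q(\gamma\circ f)$.
\end{cor}

\begin{remark}[Relation to previous results]
The approximation rate $k^{-1/2}$ of the Barron class \citep[Theorem 2]{szg} is exactly critical. By itself it yields the risk $\sqrt{d\log n/n}$ and no better. The parametric rate of \citet{sg} thus depends on more than this approximation rate; their output weights are bounded in $\ell^1$. For TV, Theorem \ref{thm:upper} gives the error $O((\log n/n)^{1/4})$ for Barron potentials in every fixed dimension.
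\end{remark}

\subsection{The Role of the Weight Bound}
Networks with input weights of size $k^\theta$ lie close to a linear space of dimension about $k^{\theta d}$. Bias correction in that space costs $k^{\theta d/2}/n$, which is less than $k/n$ when $\theta d<2$. For the $\chi^2$ divergence from the uniform distribution, the better of the two methods always attains the optimal exponent.

\begin{theorem}[Phase transition]\label{thm:phase}
Fix $d\ge3$ and $\alpha,\theta>0$. Let $\cN_k=\cG_k(a_{1,k},a_{2,k},a_{3,k})$, where $k^\theta\le a_{1,k}=k^{\theta+o(1)}$ and $a_{2,k},a_{3,k}\ge1$ grow at most polynomially. Let $\delta_k=k^{-\alpha}$, let $Q$ be uniform on $\X$, and let $\sD$ be the $\chi^2$ divergence. Then for $p\in\{2,\infty\}$,
\[
\mathsf R_n\big(\sD,\cM_p^Q(\bd)\big)=n^{-\beta+o(1)},\qquad
\beta=\min\Big\{\frac12,\ \frac{2\alpha}{2\alpha+\min\{1,\theta d/2\}}\Big\}.
\]
\end{theorem}

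\begin{remark}[Critical dimension]
The exponent $2/d$ in Theorem \ref{thm:main} therefore cannot be lowered. Take $a_{1,k}=\sqrt k\log(ek)$, which is the growth rate used by \citet{szg}, and $\alpha<1/2$. The tradeoff \eqref{eq:main} gives the exact order for $d\ge5$ and the exact exponent for $d=4$. For $d=3$ it is beaten by a power of $n$.
\end{remark}

\section{Concluding Remarks}
When the only assumption is that NNs approximate the optimal potential, the balance between approximation and estimation is a property of the problem. The penalized NE strikes it optimally, including the dependence on dimension and the logarithm, and bias correction can improve at most the constant.

Several questions remain. In the sup-norm model our bounds for $\sD$ differ by a factor of up to $d\log n$. We have not treated $d\le2$, or sample sizes below a fixed power of $d$. Below the threshold $\theta d=2$ we determined the exponent only for the $\chi^2$ divergence with $Q$ uniform and known. Finally, Theorem \ref{thm:upper} assumes that the maximum in \eqref{eq:ne} is computed exactly. The lower bounds apply to every estimator, however it is computed.

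\appendix

\subsection{Proof of Theorem \ref{thm:upper}}
Let $\cE(g):=\sD(P,Q)-\EE L_n(g)$. Since $\mathsf dP/\mathsf dQ=\gamma'(f)$ and $\gamma''\asymp1$ on $\cJ$,
\begin{equation}\label{eq:breg}
\cE(g)=\int\big[\gamma(\bar g)-\gamma(f)-\gamma'(f)(\bar g-f)\big]\dd Q\asymp\|\bar g-f\|_{2,Q}^2\le\|g-f\|_{2,Q}^2 .
\end{equation}
The difference $L_n(f)-L_n(g)$ is an average of bounded i.i.d.\ variables with mean $\cE(g)$. Their second moment is at most $C\cE(g)$, because $\gamma$ is Lipschitz and the likelihood ratio is bounded. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\[
|L_n(f)-L_n(g)-\cE(g)|\le\tfrac12\cE(g)+Ct/n .
\]
For each $k\le n$, apply this on a minimal $1/n$-net of $\cN_k$, with $t=(B+1)kd\log n+t'$. By (B), the total failure probability is at most $2e^{-t'}$. Moving from the net to any $g\in\cN_k$ changes $L_n(g)$ and $\cE(g)$ by at most $C/n$. Integrating over $t'$, we obtain a constant $\lambda_0$ and a random variable $\Xi\ge0$ with $\EE\Xi\le C/n$ such that
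\begin{equation}\label{eq:unif}
\tfrac12\cE(g)-\lambda_0k\tau-\Xi\le L_n(f)-L_n(g)\le\tfrac32\cE(g)+\lambda_0k\tau+\Xi\qquad\text{for all }k\le n,\ g\in\cN_k .
\end{equation}
Minimizing over $g\in\cN_k$ gives the first bound in \eqref{eq:lin}. If $\lambda\ge\lambda_0$ and $\hat g$ attains the penalized maximum, then \eqref{eq:breg} and \eqref{eq:unif} give
\[
\tfrac12\cE(\hat g)-\Xi\le L_n(f)-\hat\sD\le C\rho+\Xi .
\]
This proves the second bound in \eqref{eq:lin}, and also $\EE\,\cE(\hat g)\lesssim\rho$. The bound for $\hat\sD$ follows because $\EE|L_n(f)-\sD(P,Q)|\lesssim n^{-1/2}$.

For TV, the same argument on half of the data gives $\EE\,\cE(\hat g)\lesssim\rho$. Let $A$ be the symmetric difference of $\{f>0\}$ and $\{\hat g>0\}$. On $A$, the clipped network differs from $f$ by at least $|f|$. Hence
\[
0\le\TV(P,Q)-(P-Q)(\hat g>0)=\int_A|\gamma'(f)-1|\dd Q\lesssim\sqrt{\cE(\hat g)} .
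\]
The second half of the data estimates $(P-Q)(\hat g>0)$ with expected error at most $Cn^{-1/2}\le C\sqrt\rho$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:hide}}

\subsubsection{Parameters}
Let $d_0=\lfloor2/\theta\rfloor+1\le d$, $\eta=(\theta-2/d_0)/4>0$ and $r=\lceil6/\eta\rceil$. These depend only on $\theta$. The number, thickness and amplitude of the ridges are
\[
m=\Big\lfloor\frac k{r+2}\Big\rfloor,\qquad h=4k^{-\theta},\qquad a=\sqrt{\frac v{mh}} .
\]
We also put $s=hk^\eta$ and $\Lambda=nha^2=nv/m$.

The constants $c,C$ below do not depend on $c_0,C_0$, which are chosen last. Since $k\ge d^{C_0}$ and $d\ge3$, any fixed inequality of the form $C(d\log k)^C\le k^c$ holds once $C_0$ is large. We use this without comment. In particular, $d\le k^{\eta/2}$ and $mh\ge4d\log k$, so $a\le\sqrt v$. By \eqref{eq:v}, $\Lambda\le Cc_0d\log k$. Thus, for any fixed $C$, we may assume that
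\begin{equation}\label{eq:star}
\Lambda\le d\log k\le k,\qquad e^{C\Lambda}(Cs)^d\le k^{(3\eta-\theta)d}\le k^{-2-\eta}.
\end{equation}
The last inequality is where $d>2/\theta$ is used.

\subsubsection{Random ridges}
Let $V$ be the convolution of $\phi'$ with $r+1$ copies of the indicator of $[0,1]$. Then
\begin{equation}\label{eq:V}
V^{(r)}(t)=\sum_{i=0}^{r+1}(-1)^i\binom{r+1}{i}\phi(t-i)
\end{equation}
is a nonzero network with $r+2$ neurons. The function $V$ and its first $r+1$ derivatives are bounded by $Ce^{-|t|}$. Define the $4$-periodic function
\begin{equation}\label{eq:omega}
\omega(t)=a\sum_{l\in\mathbb Z}V^{(r)}\Big(\frac{t+4l}{h}\Big),
\end{equation}
and let $\langle t\rangle$ be the distance from $t$ to $4\mathbb Z$. On $[-3,3]$, the terms with $l\ne0$ contribute at most $Cae^{-1/h}$. Moreover,
\begin{equation}\label{eq:om1}
|\omega(t)|\le Cae^{-\langle t\rangle/h},\qquad|\omega'|\le Ca/h,\qquad\omega=W^{(r)}\ \text{ for a periodic $W$ with }|W|\le Cah^r .
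\end{equation}
For $U$ uniform modulo $4$ and $1\le p\le4$, it follows that
\begin{equation}\label{eq:om2}
\EE\,\omega(U)=0,\qquad\EE|\omega(U)|^p\asymp ha^p,\qquad\EE|\omega(U)\omega(U+t)|\le Cha^2e^{-\langle t\rangle/(2h)} .
\end{equation}

Write $x=(x_1,y)$ with $y\in[0,1]^{d-1}$. Fix a smooth probability density $\pi$ with compact support in $(0,1)$. Let $\zeta\in[0,1/d]^{d-1}$ have independent coordinates such that $d\cdot\zeta_i$ has density $\pi$. Let $b$ be independent of $\zeta$ and uniform on $[-1,3]$. A \emph{random ridge} is the function
\[
\psi(x)=\omega(x_1+\zeta\cdot y-b).
\]
For each $x\in\X$, the argument of $\omega$ lies in $[-3,3]$. Modulo $4$, it is uniform and independent of $\zeta$. Integrating over $x_1$ first shows that always
\begin{equation}\label{eq:l1}
\|\psi\|_{1,Q}\le Cha .
\end{equation}

Let $G=\psi_1+\dots+\psi_m$ be a sum of independent random ridges. Let $G^\circ$ be the same sum with only the term $l=0$ of \eqref{eq:omega} retained. By \eqref{eq:V}, $G^\circ$ is a network with at most $k$ neurons. Its input weights and biases are at most $3/h+r+1\le k^\theta$ in absolute value, and its output weights are at most $2^{r+1}a\le1$. Also,
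\begin{equation}\label{eq:iota}
\|G-G^\circ\|_\infty\le Cmae^{-1/h}\le\iota:=ak^{-3},\qquad\iota\le\sqrt v\,k^{-3},\qquad\sqrt n\,\iota=\sqrt{\Lambda/h}\;k^{-3}\le k^{-2}.
\end{equation}

\begin{lemma}[Size of the sum]\label{lem:size}
With probability at least $1-k^{-c}$,
\[
\|G\|_\infty\le C\sqrt{vd\log k},\qquad\|G\|_{2,Q}\le C\sqrt v,\qquad\inf_{t\in\RR}\|G-t\|_{1,Q}\ge c\sqrt v .
\]
\end{lemma}
\begin{proof}
For fixed $x$, \eqref{eq:om2} gives $\EE G(x)=0$, $\EE G(x)^2\asymp v$ and $\EE G(x)^4\le C(v^2+va^2)\le Cv^2$. H\"older's inequality then yields $\EE|G(x)|\ge c\sqrt v$.

By Bernstein's inequality, $|G(x)|\le C(\sqrt{vt}+at)$ with probability at least $1-2e^{-t}$. Take $t=4d\log k\le mh$, so that $at\le\sqrt{vt}$. Apply a union bound over a grid of mesh $k^{-2}$, which has at most $k^{3d}$ points. The Lipschitz constant of $G$ with respect to the maximum norm is at most $Cma/h\le Cak^2$. Hence $\|G\|_\infty\le T:=C\sqrt{vd\log k}$ with probability at least $1-1/k$.

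By \eqref{eq:l1} and the Efron--Stein inequality, a functional of $G$ that is $1$-Lipschitz in $L^1(Q)$ has variance at most $Cm(ha)^2=Cvh$. Applied to $\mu=\int G\dd Q$, this gives $\EE|\mu|\le C\sqrt{vh}$. Therefore $\|G-\mu\|_{1,Q}$ has mean at least $c\sqrt v$ and variance at most $Cvh$. The third claim follows from Chebyshev's inequality, since $\|G-t\|_{1,Q}\ge\frac12\|G-\mu\|_{1,Q}$ for all $t$.

Finally, $\int\min\{G^2,T^2\}\dd Q$ has mean at most $Cv$ and variance at most $CT^2vh$. It exceeds its mean by $v$ with probability at most $Chd\log k$. Together with the first claim, this proves the second.
\end{proof}

\subsubsection{Hiding one ridge}
Set $\Delta=k^{-\eta/2}+v(d\log k)^2$.

\begin{lemma}[One ridge against any background]\label{lem:one}
Let $F:\X\times\RR\to\RR$ be measurable, with $F(x,0)=0$ and with its first two derivatives in the second variable bounded by a constant $C$. For a random ridge $\psi$, put
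\[
u(x)=F(x,\psi(x))-\EE F(x,\psi(x)),\qquad\kappa(x,x')=\EE[u(x)u(x')].
\]
Let $M:\X\to[1/2,2]$ be deterministic with $M+u\ge0$. Then
\begin{enumerate}[label=(\alph*)]
\item $n\|\kappa\|_{2,Q\otimes Q}\le C\Delta/m$;
\item $\TV\big(\EE\,\Poi(n(M+u)Q),\Poi(nMQ)\big)\le C\Delta/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\EE\psi(x)=0$, Taylor's formula gives $|\EE F(x,\psi(x))|\le Cha^2$ and
\begin{equation}\label{eq:u}
u(x)=A(x)\psi(x)+R(x),\qquad|A|\le C,\qquad|R|\le C(\psi^2+ha^2),\qquad|u|\le C(|\psi|+ha^2),
\end{equation}
where $A$ is deterministic.

(a) Fix $x=(x_1,y)$ and $x'=(x_1',y')$, and let $\sigma=\max_i|y_i-y_i'|$. We have $\psi(x)=\omega(U)$ and $\psi(x')=\omega(U+z)$, where $z=x_1'-x_1+\zeta\cdot(y'-y)$ and $U$ is uniform modulo $4$ and independent of $\zeta$. Note that $u(x)$ and $R(x)$ are functions of $U$. There are three cases.

\emph{Case 1: $\sigma\ge s$.} Choose $i$ with $|y_i-y_i'|=\sigma$, and integrate over $\zeta_i$ first. By \eqref{eq:om1} and $r$ integrations by parts,
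\[
\big|\EE[\psi(x')\mid U]\big|\le Ca(dh/\sigma)^r\le Ca(dk^{-\eta})^r\le Cak^{-3}.
\]
The density of $z$ is at most $Cd/\sigma$ and $|z|\le2$, so $\EE[\psi(x')^2\mid U]\le Cdha^2/\sigma$. The same bounds hold with $x$ and $x'$ interchanged. Now write
\[
\kappa(x,x')=A(x')\,\EE[u(x)\psi(x')]+A(x)\,\EE[\psi(x)R(x')]+\EE[R(x)R(x')].
\]
At every point, $\EE|u|\le Cha$ and $\EE|R|\le Cha^2$. Hence $|\kappa(x,x')|\le Cha^2(k^{-3}+dha^2/\sigma)$.

\emph{Case 2: $\sigma<s$ and $|x_1-x_1'|\ge2s$.} Then $s\le|z|\le2$. By \eqref{eq:om2},
\[
|\kappa(x,x')|\le C\,\EE|\psi(x)\psi(x')|+C(ha^2)^2\le Cha^2\big(e^{-k^\eta/2}+ha^2\big).
\]

\emph{Case 3: all other pairs.} These have $Q\otimes Q$-measure at most $K(4s)^d$, and $|\kappa|\le Cha^2$ on them.

Since $d-1\ge2$, we have $Q\otimes Q(\sigma\le t)\le4Kt^2$. The integral of $\sigma^{-2}$ over $\{\sigma\ge s\}$ is therefore at most $C\log k$. Combining the three cases and using $ha^2=v/m$, we get
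\[
n\|\kappa\|_{2,Q\otimes Q}\le C\Lambda\Big(k^{-3}+(4s)^{d/2}+\frac{dv\sqrt{\log k}}{m}\Big).
\]
By \eqref{eq:star} and $\Lambda\le e^\Lambda$, the three terms are at most $Ck^{-2}$, $Ck^{-1-\eta/2}$ and $Cv(d\log k)^2/m$. This proves (a).

(b) Let $\psi'$ be an independent ridge with parameters $(\zeta',b')$, let $u'$ be the corresponding copy of $u$, and set $I=n\int(uu'/M)\dd Q$. Then $\EE I=0$, and (a) gives $\EE I^2\le4n^2\|\kappa\|_{2,Q\otimes Q}^2\le C\Delta^2/m^2$. By \eqref{eq:u} and \eqref{eq:l1}, $|I|\le Cn\int|\psi\psi'|\dd Q+C\Lambda h$. Integrating over $x_1$ first and using \eqref{eq:om2}, we find
\begin{equation}\label{eq:I}
|I|\le C\Lambda\Big(h+\int_{[0,1]^{d-1}}e^{-\langle(\zeta-\zeta')\cdot y-(b-b')\rangle/(2h)}\dd y\Big)\le C\Lambda .
\end{equation}
Call the two ridges \emph{close} if $\max_i|\zeta_i-\zeta_i'|<s/d$ and $\langle b-b'\rangle<2s$. This event has probability at most $(Cs)^d$.

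Suppose the ridges are not close. If $|\zeta_i-\zeta_i'|\ge s/d$ for some $i$, integrating over $y_i$ bounds the integral in \eqref{eq:I} by $Cdh/s=Cdk^{-\eta}$. Otherwise $\langle b-b'\rangle\ge2s$ and $|(\zeta-\zeta')\cdot y|\le s$, so the integral is at most $e^{-k^\eta/2}$. In either case, $|I|\le C\Lambda dk^{-\eta}\le1$.

We have $e^t-1-t\le t^2$ for $|t|\le1$, and $e^t-1-t\le e^{|t|}$ for all $t$. By \eqref{eq:poi} and \eqref{eq:star}, the $\chi^2$ divergence between the two laws in (b) is
\[
\EE\big[e^I-1-I\big]\le\EE I^2+e^{C\Lambda}(Cs)^d\le C\Delta^2/m^2+k^{-2-\eta}\le C\Delta^2/m^2 .
\]
Since $\TV\le\sqrt{\chi^2}$, this proves (b).
\end{proof}

\subsubsection{Hiding all the ridges}
Choose a constant $\epsilon_0\in(0,1]$ with $[-\epsilon_0,\epsilon_0]\subset\cJ$, and a function $\Psi:\RR\to[1/2,2]$ that has two bounded continuous derivatives and equals $\gamma'$ on $[-\epsilon_0,\epsilon_0]$. The law of $G(x)$ does not depend on $x$, and $|\EE\Psi(G(x)+t)-\Psi(t)|\le Cv$ for all $t$. Since $\Psi(0)=1$ and $\Psi'\ge c$ on $[-\epsilon_0,\epsilon_0]$, there is a number $t_*$ with $|t_*|\le Cv$ such that $\EE\Psi(G(x)+t_*)=1$ for all $x$.

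Let $G_j=\psi_1+\dots+\psi_j$, and consider the Doob martingale
\[
M_j(x)=\EE\big[\Psi(G(x)+t_*)\,\big|\,\psi_1,\dots,\psi_j\big]=\Psi_j(G_j(x)),\qquad
\Psi_j(t):=\EE\,\Psi\Big(t+t_*+\sum_{i>j}\psi_i(x)\Big).
\]
It takes values in $[1/2,2]$, starts at $M_0=1$, and ends at $M_m=\Psi(G+t_*)$. Each $\Psi_j$ obeys the same derivative bounds as $\Psi$. Conditionally on $\psi_1,\dots,\psi_{j-1}$, apply Lemma \ref{lem:one} with
\[
M=M_{j-1},\qquad F(x,t)=\Psi_j(G_{j-1}(x)+t)-\Psi_j(G_{j-1}(x)).
\]
Then $u=M_j-M_{j-1}$. By part (b) and the convexity of TV, the laws $\EE\,\Poi(nM_jQ)$ and $\EE\,\Poi(nM_{j-1}Q)$ are within $C\Delta/m$ of each other. Summing over $j$ gives
\begin{equation}\label{eq:hybrid}
\TV\big(\EE\,\Poi(nM_mQ),\Poi(nQ)\big)\le C\Delta .
\end{equation}
Let $Z=\int M_m\dd Q$. The increments of the martingale $\int M_j\dd Q$ have conditional variance $\iint\kappa\dd Q\dd Q$, so part (a) gives
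\begin{equation}\label{eq:Z}
n\,\EE(Z-1)^2\le C\Delta .
\end{equation}

\subsubsection{Normalization}
Let $\mathcal A$ be the event in Lemma \ref{lem:size}. For small $c_0$, we have $|t_*|\le\epsilon_0/2$, and $\|G^\circ\|_\infty\le\epsilon_0/2$ on $\mathcal A$. On this event, the function $H(t)=\int\Psi(G^\circ+t)\dd Q$ has derivative at least $c$ on $[-\epsilon_0/2,\epsilon_0/2]$, and $H(-\epsilon_0/2)\le1\le H(\epsilon_0/2)$. Let $b_0$ be the root of $H=1$ in this interval, and define
\[
f=G^\circ+b_0\in\cG_k(k^\theta,1,1),\qquad \mathsf dP=\Psi(f)\dd Q=\gamma'(f)\dd Q .
\]
The random distribution in the theorem is this $P$, conditioned on $\mathcal A$.

Since $|H(0)-1|\le C\|G^\circ\|_{1,Q}$, we have $|b_0|\le C\sqrt v$. Thus \eqref{eq:size} follows from Lemma \ref{lem:size} and \eqref{eq:iota}. Since $|H(t_*)-Z|\le C\iota$, we also have $|b_0-t_*|\le C(|Z-1|+\iota)$, and hence $\|\Psi(f)-M_m\|_\infty\le C(|Z-1|+\iota)$. On $\mathcal A$ it follows that
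\[
\TV\big(\Poi(nP),\Poi(nM_mQ)\big)\le C\sqrt n\,(|Z-1|+\iota).
\]
Conditioning on $\mathcal A$ moves the mixture in \eqref{eq:hybrid} by at most $\PP(\mathcal A^c)$ in TV. With \eqref{eq:iota} and \eqref{eq:Z}, we conclude that
\begin{equation}\label{eq:last}
\TV\big(\EE[\Poi(nP)\mid\mathcal A],\Poi(nQ)\big)\le C\sqrt\Delta+k^{-c}.
\end{equation}

Under both laws in \eqref{eq:last}, the number $N$ of points is Poisson with mean $n$, independently of $P$. The left side therefore equals $\EE\,\varepsilon_N$, where $\varepsilon_l=\TV(\EE[P^{\otimes l}\mid\mathcal A],Q^{\otimes l})$ is nondecreasing in $l$. Since $\PP(N\ge n)\ge1/2$, we get $\varepsilon_n\le2\,\EE\,\varepsilon_N$. This gives \eqref{eq:hidden} for small $c_0$ and large $C_0$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}
The upper bounds follow from Theorem \ref{thm:upper}, because every model in the statement is contained in $\cM_2(\bd)$. It suffices to prove the lower bounds for the given $Q$. Taking $g=0$ in \eqref{eq:breg}, and using $\gamma''\asymp1$, we have
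\begin{equation}\label{eq:norms}
\sD(P,Q)\asymp\|f\|_{2,Q}^2,\qquad\TV(P,Q)\asymp\|f\|_{1,Q}.
\end{equation}

\emph{The parametric term.} For $0\le t\le\epsilon_0$, let $f_t(x)=t\phi(x_1)+b(t)$, where $b(t)\in[-t,0]$ is chosen so that $\mathsf dP_t=\gamma'(f_t)\dd Q$ is a probability measure. By (A), $f_t$ belongs to every $\cN_k$, so $(P_t,Q)\in\cM_\infty^Q(\bd)$. The difference $f_t-f_{t'}$ has oscillation at most $|t-t'|$. It vanishes somewhere, because both densities integrate to one. Hence $\chi^2(P_t\|P_{t'})\le C(t-t')^2$.

The density of $x_1$ under $Q$ is at most $K$, so $\sD(P_{\epsilon_0},Q)\ge c\,\mathrm{Var}_Q(\phi(x_1))\ge c$, while $\sD(P_0,Q)=0$. Divide $[0,\epsilon_0]$ into $\lceil C\sqrt n\rceil$ equal steps, with $C$ so large that consecutive $n$-fold products are within $1/2$ in TV. On some step, $\sD$ increases by at least $c/\sqrt n$. Now \eqref{eq:lecam} gives
\begin{equation}\label{eq:param}
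\mathsf R_n\big(\sD,\cM_\infty^Q(\bd)\big)\ge c/\sqrt n .
\end{equation}
This settles the claims for $\sD$ when $\rho<n^{-1/2}$. From now on assume $\rho\ge n^{\xi-1}$, with $\xi=1/2$ in the case of $\sD$.

\emph{The tradeoff term.} Let $k=\lfloor\rho/(2\tau)\rfloor\le n$. If $C_1$ is large, then $k\ge n^{\xi/2}\ge d^{C_0}$. It follows that $kd\log k/n\ge\xi\rho/8$ and $(d\log k)^{-2}\ge\rho$. So $v=c_1\rho$ satisfies \eqref{eq:v} for a small constant $c_1$. Let $P$ and $f$ be given by Theorem \ref{thm:hide}, with $c_1$ small enough that $\|f\|_{2,Q}^2\le\rho/2$.

We check that $(P,Q)\in\cM_2^Q(\bd)$. For $j\ge k$, we have $f\in\cN_j$ by (A). For $j<k$, the definition of $\rho$ gives $\delta_j^2\ge\rho-j\tau\ge\rho/2$, so the zero network approximates $f$ within $\delta_j$. By \eqref{eq:size} and \eqref{eq:norms}, $\sD(P,Q)\ge cv$ and $\TV(P,Q)\ge c\sqrt v$. Applying \eqref{eq:lecam} with $P_0=Q$ proves (i) and (ii).

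For (iii), take $v=c_1\rho/(d\log n)$. Then $\|f\|_\infty^2\le\rho/2$ by \eqref{eq:size}, and the same argument applies.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:poly}}
The minimum in \eqref{eq:rho} is attained up to constants at $k\asymp\tau^{-1/(2\alpha+1)}$, so $\rho\asymp\tau^{2\alpha/(2\alpha+1)}$. For $n\ge d^C$, the conditions of Theorem \ref{thm:main} hold with $\xi=1/(4\alpha+2)$. This gives both rates. Now fix $d$. If $\alpha\le1/2$, then $\sqrt n\rho\to\infty$. If $\alpha>1/2$, then $\sqrt n\rho\to0$, and the limit law follows from \eqref{eq:lin} and the central limit theorem for $L_n(f)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:phase}}
Here constants may depend on all the fixed parameters, including $d$. If $\theta d>2$, the architecture is admissible with an exponent in $(2/d,1)$, and the claim follows from Theorem \ref{thm:main}. Assume that $\theta d\le2$.

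\emph{Lower bound.} The proof of \eqref{eq:param} did not use $\theta d>2$, so that bound still holds. Fix $\theta'\in(2/d,1)$, and set
\[
k=\big\lceil n^{1/(2\alpha+\theta/\theta')}\big\rceil,\qquad k'=\lfloor k^{\theta/\theta'}\rfloor\le k,\qquad v=\frac{c\,k^{-2\alpha}}{\log n}.
\]
Since $k'/n\asymp k^{-2\alpha}$, Theorem \ref{thm:hide} applies with $(\theta',k')$ for large $n$. Its potential lies in $\cG_{k'}((k')^{\theta'},1,1)$, which is contained in $\cN_j$ for all $j\ge k$. For small $c$ it satisfies $\|f\|_\infty\le k^{-\alpha}\le\delta_j$ for all $j<k$. By \eqref{eq:lecam}, $\mathsf R_n(\sD,\cM_\infty^Q(\bd))\gtrsim v$. Letting $\theta'\downarrow2/d$ gives the stated exponent.

\emph{Upper bound.} The density of $P$ is $\varrho=1+f/2$, and $\sD(P,Q)=\int\varrho^2-1$. Fix $\epsilon>0$, and divide $\X$ into cubes of side $1/\lceil k^{\theta+\epsilon}\rceil$. The partial derivatives of order $q\ge1$ of any $g\in\cN_k$ are bounded by $C_qka_{2,k}a_{1,k}^q$. For a large fixed $q$ and all large $k$, Taylor's formula thus approximates $g$ on each cube within $k^{-\alpha}$ by a polynomial of degree less than $q$.

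Let $\Pi$ be the orthogonal projection in $L^2(Q)$ onto these piecewise polynomials, and let $\Pi(x,x')$ be its kernel. Its rank is $J\le Ck^{(\theta+\epsilon)d}$, and $\|\varrho-\Pi\varrho\|_{2,Q}\le k^{-\alpha}$. As in \citet{laurent}, estimate $\int\varrho^2$ by
\[
\frac1{n(n-1)}\sum_{i\ne j}\Pi(X_i,X_j).
\]
This statistic has mean $\|\Pi\varrho\|_{2,Q}^2$, so its bias is at most $k^{-2\alpha}$ in absolute value. Because $\varrho$ is bounded, Hoeffding's decomposition bounds its variance by
\[
\frac4n\EE\big[(\Pi\varrho)(X_1)^2\big]+\frac2{n(n-1)}\EE\big[\Pi(X_1,X_2)^2\big]\le C\Big(\frac1n+\frac J{n^2}\Big).
\]
The risk is therefore at most $C(n^{-1/2}+k^{-2\alpha}+k^{(\theta+\epsilon)d/2}/n)$. Choose $k\asymp n^{1/(2\alpha+(\theta+\epsilon)d/2)}$ and let $\epsilon\downarrow0$.\hfill$\square$

\end{document}
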